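# On the Asymptotic Distribution of the Minimum Empirical Risk over Arbitrary Hypothesis Classes

Claude

*Autonomous unpublished manuscript*

## Abstract

The $\sqrt n$-blowup of the minimum empirical risk (MER) converges to the infimum of a Gaussian process when the losses obey a uniform central limit theorem. We determine its fluctuations with no restriction on the complexity of the hypothesis class. The uniform law of large numbers may fail, and the MER may be inconsistent. For independent and identically distributed data, under a tail condition that holds for all Donsker classes and all square-integrable envelopes, the centered MER is asymptotically the minimum of a Gaussian process with deterministic drift, along a set of sample sizes of density one. The minimum is governed by a compact set of functions, which need not belong to the model. When this set is a singleton, as it is generically, the limit is normal and the training losses estimate its variance. Exceptional sample sizes cannot be avoided. For bounded losses, the possible limits are exactly the centered, non-decreasing, concave Lipschitz images of a normal variable, and the possible subsequential limits are obtained by dropping concavity.

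## 1. Introduction

Empirical risk minimization estimates the best performance $\inf_{x\in\mathcal X}\mathbb E\,l(x,Z)$ of a hypothesis class by the minimum empirical risk (MER)

$$\inf_{x\in\mathcal X}\frac1n\sum_{i=1}^n l(x,Z_i).$$

The sampling distribution of the MER underlies tests and confidence statements about model fit.

Shapiro (1991) found the limit of its $\sqrt n$-blowup for Lipschitz losses on compact Euclidean sets. Westerhout et al. (2024, Thm. 4.2) removed all topological requirements on the losses and on $\mathcal X$, by assuming that the empirical risk process converges weakly in $\ell^\infty(\mathcal X)$. Nguyen et al. (2026) verified this assumption for many discontinuous losses and added almost sure and mean rates. For independent and identically distributed (IID) data, the assumption is met by requiring the losses to form a Donsker class.

This requirement excludes large nonparametric models, and any model that can interpolate a positive fraction of noisy data. Several methods reach beyond it. They include weaker topologies (Bücher et al., 2014) and Gaussian approximations of suprema (Chernozhukov et al., 2016; Giessing, 2023), which still need control of the empirical process over the class. Wu & Yang (2026) bound the MER non-asymptotically, but do not give limit laws. Closest in technique are del Barrio & Loubes (2019) and del Barrio et al. (2024). They center the empirical optimal transport cost at its mean and linearize it by the Efron–Stein inequality, using uniqueness and stability of the dual optimizers. We borrow that device. Over an arbitrary class, however, minimizers need not be unique or converge, and their training losses say nothing about their losses on new data.

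Our contributions are the following.

1. We obtain a first-order expansion and a Gaussian approximation of the MER for every class that satisfies a tail condition and the usual measurability condition (Theorem 4.3). They hold along sample sizes of density one, and along all sample sizes in the Donsker case. They extend to regenerative data.
2. We show that the limit is generically normal and can be studentized. We also give a necessary and sufficient condition for a limit of the form found by Westerhout et al. (2024).
3. We identify all limit laws and all subsequential limit laws for bounded losses (Theorem 6.2). This shows that the exceptional sample sizes are necessary and that the family of limits cannot be reduced.

## 2. Formal problem setup

Unless stated otherwise, $Z,Z_1,Z_2,\dots$ are IID with law $P$ on a measurable space $\mathcal Z$, and $P_n$ is the empirical measure. The parameter set $\mathcal X$ is any non-empty set. The class $\mathcal H=\{l(x,\cdot):x\in\mathcal X\}$ consists of measurable functions and has a finite, measurable, integrable envelope $\bar H$.

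Write $f(x)=Pl(x,\cdot)$ and $\hat f_n(x)=P_nl(x,\cdot)$, and let $\mathcal S^\epsilon$ and $\mathcal S_n^\epsilon$ be their sets of $\epsilon$-minimizers. Put

$$\psi^*=\inf_{\mathcal X}f,\qquad \hat\psi_n=\inf_{\mathcal X}\hat f_n,\qquad \psi_n=\mathbb E\hat\psi_n,\qquad X_n=\sqrt n(\hat\psi_n-\psi_n).$$

We center at $\psi_n$ because the bias $\psi^*-\psi_n$ need not even tend to zero.

Throughout, we assume that for all $m\in\mathbb N$ and $w\in\mathbb Z^m$, the map

$$\theta_w(z_1,\dots,z_m)=\inf_{h\in\mathcal H}\sum_{i=1}^m w_ih(z_i)\tag{1}$$

is measurable for the completion of $P^m$. This holds if $\mathcal X$ is countable. It also holds if $\mathcal X$ and $\mathcal Z$ are standard Borel and $l$ is jointly measurable.

## 3. Technical preliminaries

**Notation** Let $[n]=\{1,\dots,n\}$ and $F_n(g)=\sqrt n(P_n-P)g$. Let $F$ be the zero-mean Gaussian process on $\mathcal L^2(P)$ with covariance $P(gg')-Pg\,Pg'$. The variable $G$ is standard normal, with distribution function $\Phi$. Stars on $\mathbb E$ and $\mathbb P$ denote outer integrals. We set $d_{\rm BL}(U,V)=\sup|\mathbb E\varphi(U)-\mathbb E\varphi(V)|$, over 1-Lipschitz $\varphi$ with values in $[0,1]$. For $y\in\mathbb R^n$, write $\bar y=n^{-1}\sum_iy_i$ and $\|y-g\|_n=n^{-1}\sum_i|y_i-g(Z_i)|$.

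**Classical tools** Besides the strong law for U-statistics with integrable kernels (Hoeffding, 1961), we rely on three results.

**Fact 3.1** (Kingman, 1968; Mak et al., 1999). *The sequence $\psi_n$ is non-decreasing, with limit $\psi_\infty\le\psi^*$, and $\hat\psi_n\to\psi_\infty$ almost surely (a.s.).*

**Fact 3.2** (Efron & Stein, 1981; Steele, 1986). *Let $V$ be a square-integrable function of $n$ independent variables. Let $V^{(i)}$ result from replacing the $i$th variable by an independent copy. Then $\operatorname{Var}V\le\frac12\sum_i\mathbb E(V-V^{(i)})^2$.*

**Fact 3.3** (Borell, 1975; Ehrhard, 1983). *A concave $\sigma$-Lipschitz function of a standard Gaussian vector has the law of $T(G)$, for some non-decreasing, concave, $\sigma$-Lipschitz $T:\mathbb R\to\mathbb R$.*

Here $T$ is the quantile function composed with $\Phi$. Its concavity is Ehrhard's inequality for the superlevel sets, and its Lipschitz constant comes from Gaussian isoperimetry.

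**Regular sample sizes** Call an infinite set $\mathcal N\subseteq\mathbb N$ *regular* if, for every $c>0$,

$$\sqrt n\left(\psi_{n+\lceil c\sqrt n\rceil}-\psi_{n-\lceil c\sqrt n\rceil}\right)\to0\quad\text{as }n\to\infty\text{ in }\mathcal N.\tag{2}$$

**Lemma 3.4.** *There is always a regular set with $|\mathcal N\cap[n]|/n\to1$. The whole of $\mathbb N$ is regular if $\sqrt n(\psi_\infty-\psi_n)$ has a finite limit, or if $\mathbb E^*\sup_{h\in\mathcal H}(P-P_n)h\to0$.*

**The core** Let $\mathcal C_n\subset\mathbb R^n$ be the closed convex hull of the loss vectors $(h(Z_i))_{i\in[n]}$, $h\in\mathcal H$. Define

$$\mathcal G=\left\{g\in\mathcal L^1(P):(g(Z_i))_{i\in[n]}\in\mathcal C_n\text{ a.s., for every }n\right\},$$

$$\mathcal K=\{g\in\mathcal G:Pg=\psi_\infty\}.$$

Each $g\in\mathcal G$ satisfies $P_ng\ge\hat\psi_n$ a.s., and hence $Pg\ge\psi_\infty$. We call $\mathcal K$ the *core*, by analogy with cooperative games (cf. Shapley, 1967).

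## 4. Main results

The result to be improved is the following.

**Fact 4.1** (Westerhout et al., 2024, Thm. 4.2 and Cor. 4.5). *Suppose that $f$ and, almost surely, $\hat f_n$ are bounded. Suppose also that $\tau_n(\hat f_n-f)\rightsquigarrow\mathbb F$ in $\ell^\infty(\mathcal X)$, where $\tau_n\to\infty$ and $\mathbb F$ is Borel measurable. Then*

$$\tau_n(\hat\psi_n-\psi^*)\rightsquigarrow\lim_{\epsilon\searrow0}\inf_{\mathcal S^\epsilon}\mathbb F.\tag{3}$$

*If $\mathcal H$ is Donsker, one may take $\tau_n=\sqrt n$ and $\mathbb F(x)=F(l(x,\cdot))$.*

We replace weak convergence by two assumptions that concern only large losses:

**A1** $t^2P(\bar H>t)\to0$ as $t\to\infty$.

**A2** $\kappa(M)=\limsup_n\mathbb E^*\sup_{h\in\mathcal H}P_n\left(h^21\{M<\bar H\le\sqrt n\}\right)\to0$ as $M\to\infty$.

Both hold when $P\bar H^2<\infty$, and thus for every bounded loss. Proposition 4.6 shows that they also hold in the Donsker case of Fact 4.1.

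The first result says that training losses approach the core, whether or not the fitted hypotheses converge.

**Proposition 4.2.** *Under A1 and A2, $\mathcal K$ is a non-empty, convex, compact subset of $\mathcal L^2(P)$. For each $\eta>0$ there is a finite $\mathcal K^\eta\subseteq\mathcal K$ such that, almost surely, every sequence $y^n\in\mathcal C_n$ with $\bar y^n\to\psi_\infty$ satisfies*

$$\limsup_n\min_{g\in\mathcal K^\eta}\|y^n-g\|_n\le\eta.$$

**Theorem 4.3.** *Assume A1 and A2. Then $(X_n)_{n\in\mathbb N}$ is uniformly integrable. The following hold along every regular set $\mathcal N$, and in particular along a set of density one.*

*(a) There are deterministic finite sets $\mathcal K_n\subset\mathcal L^2(P)$, with $\max_{g\in\mathcal K_n}\min_{g'\in\mathcal K}\|g-g'\|_2\to0$, such that*

$$\hat\psi_n=\min_{g\in\mathcal K_n}P_ng+o_{\mathbb P}(n^{-1/2}),\tag{4}$$

$$d_{\rm BL}\Big(X_n,\ \min_{g\in\mathcal K_n}\left\{F(g)+\sqrt n(Pg-\psi_n)\right\}\Big)\to0.\tag{5}$$

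*(b) Every weak limit point of $X_n$ has the law of $T(G)$, where $T$ is non-decreasing, concave and $\sigma$-Lipschitz, $\mathbb ET(G)=0$, and $\sigma^2=\max_{g\in\mathcal K}\operatorname{Var}g(Z)$.*

*(c) If $F$ has a continuous version on $\mathcal K$, every weak limit point has the law of $\inf_{\mathcal K}(F+b)$, for a deterministic lower semi-continuous $b:\mathcal K\to(-\infty,\infty]$.*

**Corollary 4.4.** *Assume A1, A2 and $\mathcal K=\{g^*\}$. Along every regular set,*

$$\mathbb E|X_n-F_n(g^*)|\to0\quad\text{and}\quad X_n\rightsquigarrow\mathrm N(0,\operatorname{Var}g^*(Z)).$$

This case is generic, by the familiar argument that concave functions are almost everywhere differentiable. Take measurable functions $u_j$ with $|u_j|\le1$, such that $P(u_jg)=0$ for all $j$ forces $g=0$ in $\mathcal L^1(P)$. They exist whenever $\mathcal Z$ is countably generated. For $t\in[-1,1]^{\mathbb N}$, let $Q_t$ have $P$-density proportional to $v_t=1+\sum_{j\ge1}2^{-j-1}t_ju_j$.

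**Proposition 4.5.** *If $P\bar H^2<\infty$, then the core under $Q_t$ is a singleton for almost every $t$, with respect to the product of uniform laws.*

**Recovering the Donsker limit** Let $W=\inf_{\mathcal K}F$, with the infimum taken over a countable dense subset.

**Proposition 4.6.** *(a) Assume A1 and A2, and let $W$ be a.s. finite. Then $\sqrt n(\hat\psi_n-\psi_\infty)\rightsquigarrow W$ if and only if $\sqrt n(\psi_n-\psi_\infty)\to\mathbb EW$.*

*(b) Suppose that $f$ is bounded and $\mathcal H$ is Donsker. Then A1 and A2 hold for the minimal envelope, $\psi_\infty=\psi^*$, $\mathbb N$ is regular, and $W$ is the limit in (3).*

**Dependent data** Theorem 4.3 transfers to regenerative sequences, such as Markov chains with a recurrent atom. In place of independence, assume:

**B1** The sequence $(Z_i)$ is the concatenation of a finite block $B_0$ and IID non-empty blocks $B_1,B_2,\dots$, whose lengths have mean $\mu$ and finite variance.

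**B2** $\mathbb E\{\sum_{z\in B_1}\bar H(z)\}^2<\infty$, and the maps (1) are measurable for the block losses $B\mapsto\sum_{z\in B}h(z)$.

Let $\mu\lambda$ be the limit given by Fact 3.1 for these block losses. Let $\hat\psi_k^\circ$ be the MER of the shifted block losses $\sum_{z\in B}\{h(z)-\lambda\}$ on $B_1,\dots,B_k$. Theorem 4.3 applies to $\hat\psi^\circ_k$.

**Corollary 4.7.** *Assume B1 and B2. If $k=\lfloor n/\mu\rfloor\to\infty$ within a regular set of the block problem, then*

$$n(\hat\psi_n-\lambda)=k\hat\psi_k^\circ+o_{\mathbb P^*}(\sqrt n).$$

*In particular, this holds for a set of $n$ of density one.*

Fact 4.1 also permits other rates, other kinds of dependence and non-measurable infima, provided that a uniform limit theorem is available. We make no claim in those settings.

## 5. Statistical inference

The variance in Corollary 4.4 can be estimated without knowing $g^*$, even when the fitted model does not generalize. Take $\epsilon_n\to0$ and $\hat x_n\in\mathcal S_n^{\epsilon_n}$, such that the training losses $l(\hat x_n,Z_i)$ are measurable. Let $\hat\sigma_n^2$ be their sample variance.

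**Corollary 5.1.** *Under the assumptions of Corollary 4.4, $\hat\sigma_n^2\to\operatorname{Var}g^*(Z)$ in probability. If this variance is positive, then along every regular set,*

$$\sqrt n(\hat\psi_n-\psi_n)/\hat\sigma_n\rightsquigarrow\mathrm N(0,1).$$

Along such a set, normal intervals for $\psi_n$ are therefore asymptotically exact. Since $\psi_n\le\psi^*$, the quantity $\hat\psi_n-\Phi^{-1}(1-\alpha)\hat\sigma_n/\sqrt n$ is a lower confidence bound for $\psi^*$, with asymptotic coverage at least $1-\alpha$.

## 6. Varying hypothesis spaces and exceptional sample sizes

Apart from concavity, the form of the limits in Theorem 4.3(b) persists for bounded losses at all sample sizes, even if the problem changes with $n$.

**Theorem 6.1.** *For each $n$, let $\hat\psi_n$ be a measurable MER of $n$ independent observations, with losses in $[-C,C]$. The class and the laws of the observations may depend on $n$. Then $X_n$ is tight. Every weak limit point has the law of $T(G)$, where $T$ is non-decreasing and $C$-Lipschitz, and $\mathbb ET(G)=0$.*

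Let $\mathfrak L$ be the set of laws of $T(G)$, where $T$ is non-decreasing and Lipschitz, and $\mathbb ET(G)=0$. Let $\mathfrak L_c$ be the subset for which $T$ is concave.

**Theorem 6.2.** *Consider IID data and uniformly bounded classes that do not depend on $n$.*

*(a) The laws that arise as limits of the full sequence $(X_n)$ are exactly those in $\mathfrak L_c$.*

*(b) The laws that arise as subsequential limits are exactly those in $\mathfrak L$. There is a single countable class, with losses in $[0,3]$ and a singleton core, for which every member of $\mathfrak L$ with 1-Lipschitz $T$ is a subsequential limit.*

The class in (b) is universal in the manner of Doeblin's (1940) laws for sums. Its limit points include the uniform law of $\Phi(G)-1/2$. This law is not in $\mathfrak L_c$, because a non-constant concave function is unbounded below. Thus Theorem 4.3 and Corollary 4.4 are false without a restriction on the sample sizes.

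## 7. A neural network example

Let $Z=(U,Y)\in\mathbb R^p\times[0,1]$. Consider squared loss over ReLU networks of unrestricted width, with outputs clipped to $[0,1]$. Such networks take any prescribed values in $[0,1]$ at finitely many distinct inputs. The core consists of the single function

$$g^*(u,y)=\{y-\mathbb E(Y\mid U=u)\}^2\,1\{\mathbb P(U=u)>0\}.$$

Indeed, interpolation shows that $g^*\in\mathcal G$. Any $g\in\mathcal K$ is non-negative. For each atom $u$ and bounded $v$, the law of large numbers gives

$$P(vg1_{U=u})\ge\min_{a\in[0,1]}P\{v(Y-a)^21_{U=u}\}.$$

Since $Pg\le Pg^*$, equality holds at $v=1$, and $g$ vanishes off the atoms. Differentiating at $v=1$ in opposite directions gives $g=g^*$ on each atom.

Corollaries 4.4 and 5.1 therefore apply. The limiting variance is that of $g^*$, and in general it differs from that of the optimal loss $\{Y-\mathbb E(Y\mid U)\}^2$. So the core cannot be replaced by the expected risk minimizers.

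## 8. Conclusion

For almost all sample sizes, the centered MER fluctuates like the minimum of a Gaussian process with drift, whatever the complexity of the class. The resulting family of limits is sharp for bounded losses. Rates in (5), estimation of the drift, and general mixing sequences are not addressed here.

## A. Proofs

For finite $I\subset\mathbb N$, put $\Psi(I)=\inf_h\sum_{i\in I}h(Z_i)$, and let $\Psi_n=\Psi([n])=n\hat\psi_n$. By separation,

$$\mathcal C_n=\{y:\langle w,y\rangle\ge\theta_w(Z_1,\dots,Z_n)\text{ for all }w\in\mathbb Z^n\}.\tag{6}$$

Thus every $y\in\mathcal C_n$ has $|y_i|\le\bar H(Z_i)$, and $\sum_{i\in I}y_i\ge\Psi(I)$ for $I\subseteq[n]$.

Among the minimizers of $\sum_iy_i$ on $\mathcal C_n$, let $\hat y^n$ be the one of least Euclidean norm. It is measurable by (6) and Rockafellar & Wets (1998, Ch. 14). Permuting the sample permutes its coordinates. Since $\sum_i\hat y_i^n=\Psi_n$, we have $\mathbb E\hat y_i^n=\psi_n$.

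A *partition* $\mathcal A=\{A_1,\dots,A_d\}$ of $\mathcal Z$ is always finite and measurable, with $p_a=P(A_a)>0$. We identify its step functions with vectors in $\mathbb R^d$.

### A.1. Lemma 3.4

For large $N=2^j$, put $d_N=\psi_\infty-\psi_{N/2}+1/N$ and $r_N=\lceil d_N^{-1/3}\sqrt N\rceil$. Then $d_N\to0$ and $r_N\le N/2$. Each increment of $(\psi_n)$ occurs at most $2r_N$ times in the following sum, so

$$\sum_{n=N}^{2N-1}\sqrt n(\psi_{n+r_N}-\psi_{n-r_N})\le2r_N\sqrt{2N}\,d_N=O(Nd_N^{2/3}).$$

Keep those $n\in[N,2N)$ whose term is at most $d_N^{1/3}$. This discards $O(Nd_N^{1/3})=o(N)$ integers. The retained set has density one, and it is regular because $r_N/\sqrt N\to\infty$.

The first sufficient condition follows directly from (2). For the second, note that

$$\mathbb E(\Psi_{n+r}\mid Z_1,\dots,Z_n)\le\inf_h(nP_nh+rPh).$$

Hence $(n+r)(\psi_{n+r}-\psi_n)\le r\,\mathbb E^*\sup_h(P-P_n)h$, which gives (2). □

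### A.2. Proposition 4.2

A nearly optimal loss vector must be nearly constant on the cells of a fixed partition. Otherwise, its better half in each cell would form a representative subsample with average loss below $\psi_\infty$. The next lemma makes this precise.

**Lemma A.1.** *For each $\delta>0$ there is a partition $\mathcal A$ such that, almost surely,*

$$\limsup_n\sup_{y\in\mathcal C_n}\Big\{\min_s\|y-s\|_n-\bar y\Big\}\le\delta-\psi_\infty,$$

*where $s$ ranges over the step functions of $\mathcal A$.*

*Proof.* Choose $m$ with $\psi_m\ge\psi_\infty-\delta/2$. Let $\theta=\theta_{(1,\dots,1)}/m$, a symmetric kernel with mean $\psi_m$. Indicators of rectangles span a dense subspace of $\mathcal L^1(P^m)$. So there is a partition $\mathcal A$ such that the conditional expectation $\theta'$ of $\theta$, given the cells of its $m$ arguments, satisfies $P^m|\theta-\theta'|\le2^{-m-1}\delta$.

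Let $N_a$ count the observations in $A_a$, and take $y\in\mathcal C_n$. Let $I$ collect, from each cell, the $\lfloor N_a/2\rfloor$ indices with the smallest $y_i$. Let $I'$ collect, disjointly, the same number with the largest $y_i$. If $s$ equals the median of the $y_i$ in each cell, then

$$n\|y-s\|_n=\sum_{I'}y_i-\sum_Iy_i\le n\bar y-2\sum_Iy_i+d\max_{i\le n}\bar H(Z_i).\tag{7}$$

Write $U_I$ for the average of a kernel over the $m$-subsets of $I$. Applying (6) to each such subset gives

$$\frac1{|I|}\sum_Iy_i\ge U_I\theta\ge U_I\theta'-\frac{\binom nm}{\binom{|I|}m}U_{[n]}|\theta-\theta'|=:\beta_n.$$

Both $|I|$ and $U_I\theta'$ depend only on the counts $N_a$, so $\beta_n$ does not depend on $y$.

Almost surely, $|I|/n\to1/2$ and the cell frequencies within $I$ tend to $(p_a)$. Hence $U_I\theta'\to\psi_m$. The strong law for U-statistics now gives

$$\beta_n\to\psi_m-2^mP^m|\theta-\theta'|\ge\psi_\infty-\delta.$$

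Finally, $\max_{i\le n}\bar H(Z_i)/n\to0$ a.s. Substitute these limits into (7). □

Let $\mathcal A_k$ be the partition for $\delta=1/k$, and let $\mathcal V$ be the span of the step functions of all the $\mathcal A_k$. Define

$$\Delta_{w,g}(z)=\Big\{\theta_w(z)-\sum_iw_ig(z_i)\Big\}_+.$$

By (6), $g\in\mathcal G$ exactly when every $\Delta_{w,g}$ has mean zero. Thus $\mathcal G$ and $\mathcal K$ are convex and closed in $\mathcal L^1(P)$.

There is an event $\Omega_0$ of probability one on which $\hat\psi_n\to\psi_\infty$, Lemma A.1 holds for every $k$, and the strong laws hold for $\bar H$, $s$, $|s|$ and $\Delta_{w,s}$, for all $s\in\mathcal V$ and all $w$. To obtain it, first take rational coefficients and then use uniform approximation.

*Step 1: limit points.* Fix an outcome in $\Omega_0$, and a sequence $y^n\in\mathcal C_n$ with $\bar y^n\to\psi_\infty$. Let $s_{n,k}$ be a best $\mathcal A_k$-step approximation of $y^n$. Its values are bounded as $n\to\infty$, since $P_n|s_{n,k}|\le2P_n\bar H$ and the cell frequencies have positive limits.

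By diagonalization, every subsequence has a further subsequence on which $s_{n,k}\to s_k$ for all $k$. Along it,

$$\limsup_n\|y^n-s_k\|_n\le1/k.\tag{8}$$

Consequently $P|s_k-s_j|\le1/k+1/j$. So $s_k$ has an $\mathcal L^1$ limit $g$, with $P|s_k-g|\le1/k$ and $Pg=\psi_\infty$.

By (6), the average of $\Delta_{w,s_k}$ over tuples of distinct sample indices is at most $\|y^n-s_k\|_n\sum_i|w_i|$. Let $n\to\infty$ and then $k\to\infty$. It follows that $\Delta_{w,g}$ has mean zero, so $g\in\mathcal K$. The choice $y^n=\hat y^n$ shows that $\mathcal K\ne\emptyset$.

*Step 2: compactness.* Given $g\in\mathcal K$, put $y^n=(g(Z_i))_{i\in[n]}$. Choose an outcome in $\Omega_0$ where $y^n\in\mathcal C_n$ for all $n$, and where the strong law holds for $g$ and for all $|g-s|$, $s\in\mathcal V$. Then (8) gives $P|g-s_k|\le1/k$.

So, for each $k$, the bounded set $\mathcal K$ lies within $1/k$ of a finite-dimensional subspace. It is therefore compact in $\mathcal L^1(P)$.

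For $g\in\mathcal K$ and $M<M'$, convexity gives, almost surely,

$$P_n(g^21\{M<\bar H\le M'\})\le\sup_hP_n(h^21\{M<\bar H\le M'\}).$$

Take expectations, let $n\to\infty$, and then let $M'\to\infty$. This yields $P(g^21\{\bar H>M\})\le\kappa(M)$. Hence $\|g-g'\|_2^2\le2MP|g-g'|+4\kappa(M)$ on $\mathcal K$, and $\mathcal K$ is compact in $\mathcal L^2(P)$.

*Step 3: approximation.* Let $\mathcal K^\eta$ be a finite $\eta$-net of $\mathcal K$ in $\mathcal L^1(P)$. Remove a null set from $\Omega_0$ so that the strong law holds for all $|g'-s|$, with $g'\in\mathcal K^\eta$ and $s\in\mathcal V$.

For the limit $g$ of Step 1, choose $g'\in\mathcal K^\eta$ within $\eta$ of it. Along the subsequence of Step 1, (8) gives $\limsup_n\|y^n-g'\|_n\le2/k+\eta$ for every $k$. The original subsequence was arbitrary, so the claim follows. □

### A.3. Theorem 4.3

Fix a partition $\mathcal A$. Let $\Pi$ be conditional expectation given $\mathcal A$, and put $\epsilon(\mathcal A)=\max_{g\in\mathcal K}\|g-\Pi g\|_2$.

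The *label* of $Z_i$ is the cell containing it. Let $N_n\in\mathbb N_0^d$ count the labels of the first $n$ observations. For a count vector $L$ with total $n$, put $\phi(L)=\mathbb E(\Psi_n\mid N_n=L)$. By symmetry, $\phi(N_n)$ is also the conditional mean of $\Psi_n$ given all labels.

The next lemma shows that the counts carry nearly all the fluctuation. The one after it shows that $\phi$ is nearly a minimum of linear functions.

**Lemma A.2.** *The sequence $(X_n)_{n\in\mathbb N}$ is uniformly integrable. Along a regular set,*

$$\limsup_n n^{-1/2}\,\mathbb E|\Psi_n-\phi(N_n)|\le\epsilon(\mathcal A).\tag{9}$$

*Proof. Step 1: truncation.* Define $\tilde\Psi$ using the losses $\tilde h=h1\{\bar H\le\sqrt{n+1}\}$. This amounts to deleting the observations with large envelope, so $\tilde\Psi$ is measurable. By A1, none of the first $n+1$ observations is deleted, with probability tending to one. Also,

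$$\mathbb E|\Psi_n-\tilde\Psi_n|\le nP(\bar H1\{\bar H>\sqrt n\})=o(\sqrt n).\tag{10}$$

Put $D_i=\tilde\Psi([n+1])-\tilde\Psi([n+1]\setminus\{i\})$, so that $|D_i|\le\bar H(Z_i)\wedge\sqrt{n+1}$.

If $\tilde h$ is $\gamma$-optimal for the sum over $[n+1]$, then $D_i\ge\tilde h(Z_i)-\gamma$ for every $i$. Letting $\gamma\to0$ gives

$$\frac1{n+1}\sum_i(D_i)_-^21\{\bar H(Z_i)>M\}\le\sup_hP_{n+1}(\tilde h^21\{\bar H>M\}).$$

Next fix $Z_2,\dots,Z_{n+1}$, and take $\tilde h$ that is $\gamma$-optimal for them. Then $D_1\le\tilde h(Z_1)+\gamma$. Integrating over $Z_1$ first, and letting $\gamma\to0$, gives

$$\mathbb E[(D_1)_+^21\{\bar H(Z_1)>M\}]\le\sup_hP(\tilde h^21\{\bar H>M\}).$$

These bounds and exchangeability imply $\limsup_n\mathbb E[D_1^21\{\bar H(Z_1)>M\}]\le2\kappa(M)$. Thus $D_1^2$ is uniformly integrable in $n$.

*Step 2: variance.* Apply Fact 3.2 conditionally on the labels. An observation and its replacement from the same cell have joint $P^2$-density

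$$q(z,z')=\sum_a1_{A_a}(z)1_{A_a}(z')/p_a.$$

Therefore

$$n^{-1}\mathbb E\operatorname{Var}(\tilde\Psi_n\mid N_n)\le\tfrac12\mathbb E[q(Z_1,Z_2)(D_1-D_2)^2].\tag{11}$$

The trivial partition gives $\operatorname{Var}\tilde\Psi_n=O(n)$. Together with (10), this proves the uniform integrability of $X_n$.

*Step 3: small increments.* Suppose that $\rho_n=n(\psi_{n+1}-\psi_n)\to0$ along a sequence, and write $y=\hat y^{n+1}$. By (6),

$$\Psi([n+1])-\Psi([n+1]\setminus\{i\})-y_i\ge0.$$

The mean of the left side is $(n+1)\psi_{n+1}-n\psi_n-\psi_{n+1}=\rho_n$. Hence $D_i-y_i\to0$ in probability, for $i=1,2$.

Let $\chi_R(t)=t^2\wedge R^2$, which is $2R$-Lipschitz. By exchangeability,

$$\mathbb E[q(Z_1,Z_2)\chi_R(D_1-D_2)]=\mathbb E\Big[\frac1{n(n+1)}\sum_{i\ne j}q(Z_i,Z_j)\chi_R(y_i-y_j)\Big]+o(1).$$

By Proposition 4.2 and the strong law for U-statistics, the bounded average in brackets has upper limit at most

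$$\max_{g\in\mathcal K^\eta}\mathbb E[q(Z_1,Z_2)\{g(Z_1)-g(Z_2)\}^2]+4R\|q\|_\infty\eta,$$

almost surely. The expectation here equals $2\|g-\Pi g\|_2^2$.

Apply the reverse Fatou lemma and let $\eta\to0$. Then let $R\to\infty$, using Step 1. The right side of (11) thus has upper limit at most $\epsilon(\mathcal A)^2$. With (10), this proves (9) along the sequence.

*Step 4: regular sets.* Along a regular set, $\gamma_n=\sqrt n(\psi_{n+\lceil\sqrt n\rceil}-\psi_n)+1/n\to0$. Put $r=\lceil\sqrt{n\gamma_n}\rceil=o(\sqrt n)$. For large $n$, some $n'\in[n,n+r)$ satisfies $\psi_{n'+1}-\psi_{n'}\le\gamma_n/(r\sqrt n)$. Then $\rho_{n'}\le2\sqrt{\gamma_n}$, so Step 3 applies to $n'$.

Finally, $\mathbb E|\Psi_{n'}-\Psi_n|\le rP\bar H=o(\sqrt n)$. Conditioning on all labels gives the same bound for $\phi(N_{n'})-\phi(N_n)$. So (9) passes from $n'$ to $n$. □

**Lemma A.3.** *Along a regular set, there are deterministic finite sets $\mathcal K_n^{\mathcal A}$ of step functions such that $\max_{s\in\mathcal K_n^{\mathcal A}}\operatorname{dist}(s,\Pi\mathcal K)\to0$ and*

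$$\phi(N_n)=n\min_{s\in\mathcal K_n^{\mathcal A}}P_ns+o_{\mathbb P}(\sqrt n).$$

*Proof.* By (2) and diagonalization, choose $m=m_n\le2n$ with $(m-n)/\sqrt n\to\infty$ and $\sqrt n(\psi_m-\psi_n)\to0$.

Condition on a configuration of $m$ labels with count vector $N$. Let $u_a(N)$ be the conditional mean of $\hat y_i^m$, for an index $i$ with label $a$. By permutation symmetry, it depends only on $a$ and $N$. Set it to zero if $N_a=0$.

If $L\le N$ coordinatewise, choose $I\subseteq[m]$ with counts $L$, using only the labels. Taking conditional means in $\Psi(I)\le\sum_I\hat y_i^m$ gives

$$\phi(L)\le\langle L,u(N)\rangle.\tag{12}$$

In particular, $\langle N_n,u(N_m)\rangle-\phi(N_n)$ is non-negative. Its mean is $\mathbb E\sum_{i\le n}\hat y_i^m-n\psi_n=n(\psi_m-\psi_n)$. Thus

$$\langle N_n,u(N_m)\rangle=\phi(N_n)+o_{\mathbb P}(\sqrt n).\tag{13}$$

Put $v_a=(mp_a)^{-1}\sum_{i\le m}\hat y_i^m1_{A_a}(Z_i)$. Proposition 4.2 gives $\operatorname{dist}(v,\Pi\mathcal K)\to0$ a.s. The convergence also holds in mean, because $|v_a|\le P_m\bar H/p_a$.

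Since $\Pi\mathcal K$ is convex, Jensen's inequality gives the same convergence in mean for $\mathbb E(v\mid N_m)$. Its $a$th coordinate is $u_a(N_m)N_{m,a}/(mp_a)$, and $N_{m,a}/(mp_a)\to1$. So there are constants $\eta_n\to0$ such that $\operatorname{dist}(u(N_m),\Pi\mathcal K)\le\eta_n$, with probability tending to one. Define

$$\mathcal K_n^{\mathcal A}=\Big\{u(N):\sum_aN_a=m,\ \ N_a\ge p_a\tfrac{n+m}2\text{ for all }a,\ \ \operatorname{dist}(u(N),\Pi\mathcal K)\le\eta_n\Big\}.$$

By Chebyshev's inequality, $N_{n,a}\le p_a(n+m)/2\le N_{m,a}$ for all $a$, with probability tending to one. On the intersection of these events, $u(N_m)\in\mathcal K_n^{\mathcal A}$, and (12) applies with $L=N_n$ to every member of this set. Hence

$$\phi(N_n)\le\min_{s\in\mathcal K_n^{\mathcal A}}\langle N_n,s\rangle\le\langle N_n,u(N_m)\rangle.$$

Now use (13) and $\langle N_n,s\rangle=nP_ns$. □

*Proof of (a).* By compactness of $\mathcal K$, choose nested partitions $\mathcal A_k$, with projections $\Pi_k$, such that $\epsilon(\mathcal A_k)\to0$. Put

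$$V_{n,k}=\min_{s\in\mathcal K_n^{\mathcal A_k}}\{F_n(s)+\sqrt n(Ps-\psi_n)\},$$

and define $W_{n,k}$ in the same way with $F$ in place of $F_n$. The two lemmas give

$$\limsup_n\mathbb E(|X_n-V_{n,k}|\wedge1)\le\epsilon(\mathcal A_k).$$

For fixed $k$, $V_{n,k}$ is a Lipschitz function of $(F_n(1_A))_{A\in\mathcal A_k}$, with a constant bounded in $n$. The multivariate central limit theorem therefore gives $d_{\rm BL}(V_{n,k},W_{n,k})\to0$. Also, $\mathcal K_n^{\mathcal A_k}$ lies within $\epsilon(\mathcal A_k)+o(1)$ of $\mathcal K$. Taking $\mathcal K_n=\mathcal K_n^{\mathcal A_{k_n}}$, with $k_n\to\infty$ slowly enough, proves (a).

*Proof of (b).* The minimum in (5) is a concave function of a standard Gaussian vector. It is Lipschitz with constant

$$\max_{g\in\mathcal K_n}\{\operatorname{Var}g(Z)\}^{1/2}\le\sigma+o(1).$$

Represent its law as that of $T_n(G)$, by Fact 3.3. The medians $T_n(0)$ are bounded, by tightness of $X_n$ and (5). The Arzelà–Ascoli theorem gives a locally uniform limit $T$ along a further subsequence, and $T$ inherits the required shape. Uniform integrability of $X_n$ gives $\mathbb ET(G)=0$.

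*Proof of (c).* For $s\in\mathcal K_n^{\mathcal A_k}$, choose $g_s\in\mathcal K$ with $\Pi_kg_s$ nearest to $s$. Put $b_{n,k}(g)=\min\{\sqrt n(Ps-\psi_n):g_s=g\}$, where $\min\emptyset=\infty$. For fixed $k$,

$$\Big|W_{n,k}-\inf_{\mathcal K}(F+b_{n,k})\Big|\le\sup_{g\in\mathcal K}|F(g)-F(\Pi_kg)|+o_{\mathbb P}(1).$$

Regard $F$ as an integrable random element of the separable Banach space $C(\mathcal K)$. The process $F(\Pi_k\cdot)$ is its conditional expectation given $(F(1_A))_{A\in\mathcal A_k}$. By martingale convergence, the supremum tends to zero in mean as $k\to\infty$. Diagonalizing, we obtain $b_n$ with $d_{\rm BL}(X_n,\inf_{\mathcal K}(F+b_n))\to0$. Tightness keeps $\min b_n$ bounded.

On a compact metric space, every sequence of functions has a Γ-convergent subsequence, with a lower semi-continuous limit. Γ-convergence is preserved by adding a continuous function, and it implies convergence of infima (Dal Maso, 1993, Chs. 6–8). So, along a further subsequence, $\inf_{\mathcal K}(F+b_n)\to\inf_{\mathcal K}(F+b)$ a.s. □

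### A.4. Corollary 4.4

For a fixed partition, Lemma A.3 gives

$$\mathbb E(X_n\mid N_n)-F_n(\Pi g^*)=c_n+o_{\mathbb P}(1),$$

with deterministic $c_n$. The left side is uniformly integrable and has mean zero. Thus $c_n\to0$, and the left side tends to zero in mean. Lemma A.2 now gives $\limsup_n\mathbb E|X_n-F_n(g^*)|\le2\epsilon(\mathcal A)$, which can be made arbitrarily small. □

### A.5. Proposition 4.5

Since $1/2\le v_t\le3/2$, every $Q_t$ satisfies A1 and A2, and the set $\mathcal G$ does not depend on $t$. By Proposition 4.2, the core under $Q_t$ is the set of minimizers in

$$\Lambda(t)=\min_{g\in\mathcal G}P(v_tg).$$

This function is continuous and concave. By Fubini's theorem, all its partial derivatives exist at almost every $t$. At such a point, every minimizer satisfies $2^{-j-1}P(u_jg)=\partial_j\Lambda(t)$ for all $j$. These equations determine $g$. □

### A.6. Proposition 4.6

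(a) Let $(g_j)$ be dense in $\mathcal K$, and put $W_J=\min_{j\le J}F(g_j)$. An a.s. finite infimum of a centered Gaussian sequence is integrable, so $W_J\to W$ in mean. By the definition of the core,

$$Y_n:=\sqrt n(\hat\psi_n-\psi_\infty)\le\min_{j\le J}F_n(g_j)\quad\text{a.s.}\tag{14}$$

The right side converges in law to $W_J$, and its mean converges to $\mathbb EW_J$.

If $\mathbb EY_n\to\mathbb EW$, the mean gap in (14) tends to $\mathbb E(W_J-W)$. This is arbitrarily small for large $J$, so $Y_n\rightsquigarrow W$.

Conversely, suppose that $Y_n\rightsquigarrow W$. The constants $Y_n-X_n$ are then bounded, by tightness. Hence $Y_n$ is uniformly integrable and $\mathbb EY_n\to\mathbb EW$.

(b) We use the following facts about a Donsker class with bounded means (van der Vaart & Wellner, 1996, Cors. 2.3.12–13, Ex. 2.10.10 and Lem. 2.10.14):

- it is totally bounded in $\mathcal L^2(P)$, and its minimal envelope satisfies A1;
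- its product with a bounded measurable function is Donsker;
- its squares obey the uniform law of large numbers in outer probability.

It follows that $\sup_hP_n(h^21\{\bar H>M\})$ tends in outer probability to $\kappa_0(M)=\sup_hP(h^21\{\bar H>M\})$, and that $\kappa_0(M)\to0$.

Hoffmann-Jørgensen's inequality (ibid., Prop. A.1.5) bounds the expected maximal norm of independent partial sums by a constant times the sum of a fixed quantile and the expected largest summand. The summands in A2 are non-negative. The largest of them is at most $1\wedge\max_{i\le n}\bar H(Z_i)^2/n$, which tends to zero in mean. Hence $\kappa(M)\le c\,\kappa_0(M)$ for a universal $c$, proving A2.

Tightness of $X_n$ and Fact 4.1 give $\psi_\infty=\psi^*$. Let $Y$ be the limit in (3). Since $F$ is continuous on the compact $\mathcal L^2$-closure of $\mathcal H$, $Y$ is its minimum over the members of that closure with mean $\psi^*$. These belong to $\mathcal K$, so $W\le Y$ a.s. By (14), $Y$ is stochastically dominated by $W$. Therefore $W=Y$ a.s. Part (a) and Lemma 3.4 show that $\mathbb N$ is regular. □

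### A.7. Corollary 4.7

Use the superscript $\circ$ for the shifted block problem. Its envelope $\bar H^\circ(B)=\sum_{z\in B}\{\bar H(z)+|\lambda|\}$ is square integrable, and $\psi_\infty^\circ=0$.

Let $\nu_n$ count the blocks $B_j$, $j\ge1$, completed by time $n$. Then $\nu_n=k+O_{\mathbb P}(\sqrt k)$, and

$$|n(\hat\psi_n-\lambda)-\Psi^\circ_{\nu_n}|\le\bar H^\circ(B_0)+\max_{1\le j\le n+1}\bar H^\circ(B_j)=o_{\mathbb P}(\sqrt n).$$

Take deterministic $j<m$, both equal to $k+O(\sqrt k)$. Let $y$ be the vector $\hat y^m$ of the block problem. The non-negative variable $\sum_{i\le j}y_i-\Psi_j^\circ$ has mean $j(\psi_m^\circ-\psi_j^\circ)=o(\sqrt k)$.

The variables $y_i-\bar y$ are exchangeable and sum to zero, so they are non-positively correlated. Therefore

$$\mathbb E\Big\{\sum_{j<i\le m}(y_i-\bar y)\Big\}^2\le(m-j)\,\mathbb E\bar H^\circ(B_1)^2.$$

Since $\bar y\to0$ a.s., we obtain $\Psi_m^\circ-\Psi_j^\circ=o_{\mathbb P}(\sqrt k)$.

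Apply this on a grid of mesh $\lceil\epsilon\sqrt k\rceil$ that contains $k$ and covers $[k-c\sqrt k,k+c\sqrt k]$. Between neighboring grid points, $\Psi^\circ_j$ moves by at most the sum of the intervening envelopes. This sum is $\epsilon\sqrt k\{\mathbb E\bar H^\circ(B_1)+o_{\mathbb P}(1)\}$. Letting $\epsilon\to0$ and then $c\to\infty$ gives $\Psi_{\nu_n}^\circ-\Psi_k^\circ=o_{\mathbb P}(\sqrt k)$. □

### A.8. Corollary 5.1

Put $\hat h=l(\hat x_n,\cdot)$. Proposition 4.2 gives $P_n|\hat h-g^*|\to0$ a.s. As in Step 2 of its proof,

$$P_n(\hat h-g^*)^2\le2MP_n|\hat h-g^*|+4\sup_hP_n(h^21\{\bar H>M\}).$$

By A1, A2 and Markov's inequality, the left side tends to zero in probability. This proves the consistency of $\hat\sigma_n^2$. The rest follows from Corollary 4.4 and Slutsky's theorem. □

### A.9. Theorem 6.1

We show that each limit satisfies the isoperimetric inequality of Bobkov (1997). The argument is a discrete version of the martingale proof in Barthe & Maurey (2000).

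Rescale so that $C=1$. Changing one observation changes $X_n$ by at most $2/\sqrt n$. By Fact 3.2, $X_n$ is bounded in $\mathcal L^2$. So it is tight, and its limit points have mean zero.

Let $J=\Phi'\circ\Phi^{-1}$, with $J(0)=J(1)=0$. Then $JJ''=-1$ on $(0,1)$. Let $\varphi$ be non-decreasing, with values in $[\eta,1-\eta]$ and two bounded continuous derivatives. Write $\mathbb E_i$ for expectation given the first $i$ observations, and set

$$M_i=\mathbb E_i\varphi(X_n),\qquad L_i=\mathbb E_i\varphi'(X_n),\qquad U_i=\{J(M_i)^2+(i/n)L_i^2\}^{1/2}.$$

The implied constants below depend only on $\varphi$ and $\eta$.

Let $x,x',x''$ be values of $X_n$ obtained by varying only the $i$th observation. Then

$$|\varphi(x)-\varphi(x')|\le2n^{-1/2}\varphi'(x'')+O(n^{-1}).$$

Integrate over the later observations and over the value of the $i$th observation that defines $x''$. Given the past, $M_i$ thus lies in an interval of length $2n^{-1/2}L_{i-1}+O(n^{-1})$. Its conditional variance is at most $L_{i-1}^2/n+O(n^{-3/2})$.

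Taylor's formula and $JJ''=-1$ yield

$$\{\mathbb E_{i-1}J(M_i)\}^2\ge J(M_{i-1})^2-L_{i-1}^2/n-O(n^{-3/2}).$$

By convexity of the Euclidean norm,

$$(\mathbb E_{i-1}U_i)^2\ge\{\mathbb E_{i-1}J(M_i)\}^2+(i/n)L_{i-1}^2\ge U_{i-1}^2-O(n^{-3/2}).$$

Since $U_{i-1}\ge J(\eta)>0$, taking roots and summing gives $U_0\le\mathbb EU_n+O(n^{-1/2})$. Any limit point $X$ therefore satisfies

$$J(\mathbb E\varphi(X))\le\mathbb EJ(\varphi(X))+\mathbb E\varphi'(X).$$

By continuity, this also holds when $\eta=0$.

Take $\varphi(x)=\chi((x-t)/a)$, where $\chi$ is smooth and non-decreasing, equal to $0$ on $(-\infty,0]$ and to $1$ on $[1,\infty)$. With $S_a(t)=\mathbb E\varphi(X)$, we obtain

$$-S_a'(t)\ge J(S_a(t))-\mathbb P(t<X<t+a).$$

The last probability has integral $a$ over $t\in\mathbb R$. Integrate the inequality and let $a\to0$. As $J(1-p)=J(p)$, the distribution function $R$ of $X$ satisfies

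$$R(t)-R(s)\ge\int_s^tJ(R(u))\,du\qquad(s<t).$$

So the monotone function $\Phi^{-1}\circ R$ has derivative at least one almost everywhere on $\{0<R<1\}$. Its increment over $[s,t]$ is therefore at least $t-s$ on that set.

Let $T(x)=\inf\{t:R(t)\ge\Phi(x)\}$, so that $T(G)$ has the law of $X$. If $T(x)<s<t<T(x')$, then $\Phi(x)\le R(s)\le R(t)<\Phi(x')$, and hence $t-s\le x'-x$. Thus $T$ is 1-Lipschitz. □

### A.10. Theorem 6.2

Limits of the full sequence lie in $\mathfrak L_c$, by Lemma 3.4 and Theorem 4.3(b). Subsequential limits lie in $\mathfrak L$, by Theorem 6.1.

For the converses, let $P$ be uniform on $[-1,1)$, and put $\xi=1_{[0,1)}-1_{[-1,0)}$. Since $X_n$ is uniformly integrable and centered, it suffices to obtain each limit up to deterministic shifts.

(a) Let $T$ be concave and $C$-Lipschitz, shifted so that $T(0)=0$. Its supporting lines at rational points give $T(x)=\inf_r(t_rx+c_r)$, with $|t_r|\le C$ and $c_r\ge0$. For each non-empty finite $A\subset[-1,1)$, define

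$$h_{r,A}=t_r\xi-\left(|A|^{-1/4}-c_r|A|^{-1/2}\right)_+1_A.$$

These losses are uniformly bounded, and jointly measurable on a standard Borel index set. The observations are a.s. distinct, so

$$\Psi_n=\inf_r\{\sqrt n\,t_rF_n(\xi)-\gamma_n(c_r)\},\qquad \gamma_n(c)=\sup_{k\ge1}(k\wedge n)(k^{-1/4}-ck^{-1/2})_+.$$

The expression under the supremum is non-decreasing for $k\le n$. If $c\le n^{1/4}/2$, it is non-increasing for $k\ge n$, and so $\gamma_n(c)=n^{3/4}-c\sqrt n$. For larger $c$, monotonicity in $c$ gives $\gamma_n(c)\le n^{3/4}/2$. Hence

$$\sqrt n\hat\psi_n+n^{1/4}=\inf_r\{t_rF_n(\xi)+c_{r,n}\},$$

where $c_{r,n}=c_r$ if $c_r\le n^{1/4}/2$, and $c_{r,n}\ge n^{1/4}/2$ otherwise.

If $4C|x|<n^{1/4}$, a line with intercept at least $n^{1/4}/2$ has value at least $n^{1/4}/2-C|x|>C|x|\ge T(x)$. Such lines affect neither infimum. The last display therefore equals $T(F_n(\xi))$ with probability tending to one, and it converges in law to $T(G)$.

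(b) Choose 1-Lipschitz functions $T_k$, with $|T_k|\le k$, such that every 1-Lipschitz function is the locally uniform limit of a subsequence. Put $n_1=64$ and $n_{k+1}=n_k^3$.

At level $k$, divide $[-1,1)$ into $2n_k^3$ equal half-open intervals. For each union $A$ of $n_k$ of them, let $S_A$ be the sum of the values of $\xi$ on those intervals. Define

$$u_A=1-2^{-k}+n_k^{-1/2}T_k(S_A/\sqrt{n_k}),\qquad h_A=u_A1_A+3\cdot1_{A^c}.$$

Let $\mathcal H$ contain these functions, over all levels. Since $k/\sqrt{n_k}\le2^{-k-2}$, every $u_A$ lies in $(0,1)$, and the values at higher levels exceed those at lower levels.

Take $n=n_k$. With probability tending to one, the observations occupy distinct level-$k$ intervals. Call their union $B$, so that $P_nh_B=u_B$. We check that $h_B$ is optimal.

- At higher levels, $h_A>u_B$ everywhere.
- At level $k$, suppose that $A$ misses $j$ intervals of $B$. Then $n|u_A-u_B|\le|S_A-S_B|\le2j$. Hence $nP_nh_A=nu_A+j(3-u_A)\ge nu_B$.
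- At lower levels, $A$ is a union of at most $n^{1/3}$ intervals, and $P(A)\le1/3$. Uniformly over intervals, $P_n-P=O_{\mathbb P}(n^{-1/2})$. So, with probability tending to one, all these sets have $P_n(A)\le2/3$, and $P_nh_A\ge1>u_B$.

Thus $\sqrt n(\hat\psi_n-1+2^{-k})=T_k(F_n(\xi))$, with probability tending to one. Along a subsequence with $T_k\to T$, this converges in law to $T(G)$. Rescaling the class gives every member of $\mathfrak L$.

It remains to identify the core. The calculation above shows that $\psi_\infty=1$. Let $g\in\mathcal K$ and $P(E)=1/2$. Every member of $\mathcal H$ satisfies $P(h_A1_E)\ge3\{1/2-P(A)\}\ge1/2$. There are finitely many members up to level $k$, and all later ones are at least $1-2^{-k}$ everywhere. Consequently,

$$P(g1_E)\ge\liminf_n\inf_hP_n(h1_E)\ge1/2.$$

Since $Pg=1$ and $P$ is atomless, taking $E$ to be a half of the space on which $g$ is smallest forces $g=1$ almost everywhere. So $\mathcal K=\{1\}$. □
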